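\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Convergence Proof for Non-Parametric Neuro-Adaptive Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the local convergence theorem of Verginis, Xu, and Topcu for neuro-adaptive formation control of second-order agents with unknown dynamics. The setting is that of the original proof: a connected undirected graph, input matrices that are uniformly positive definite near a bounded desired trajectory, and a local one-sided growth condition on the trained networks. We show that a quadratic form in the errors is integrable and is the difference of two nonnegative, nonincreasing functions of time. It therefore tends to zero. The argument needs neither Barbalat's lemma nor a bound on the derivative of the errors. It yields an explicit open set of initial conditions, and it applies when the agents use different filter gains, a case in which the original Lyapunov function can be indefinite.
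\end{abstract}

\section{Introduction}\label{sec:intro}

In leader--follower formation control, a group of agents must keep prescribed offsets from a moving leader, although each agent measures only its neighbors. When the dynamics are unknown, the agents also cannot tell in advance how much feedback is enough. Verginis, Xu, and Topcu \cite{VXT} address this by adding, to the output of a neural network trained off-line, a linear feedback whose gain grows with the accumulated squared error. Their main result \cite[Theorem~1]{VXT} states that, from a suitable set of initial conditions, the errors tend to zero and the closed-loop signals stay bounded.

Their proof first constructs a Lyapunov function of the errors and the gains. It then bounds the closed-loop signals, uses these bounds to control the second derivative of the Lyapunov function, and applies Barbalat's lemma. Finally, it checks that the solution stays where the assumptions hold. This paper shows that one first-order inequality is enough, once one uses the fact that the gains never decrease.

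\subsection{Contributions}

We prove the theorem of \cite{VXT} for the same controller and for arbitrary positive design constants. The assumptions are those used in its proof: graph connectivity, uniformly positive definite input matrices near a bounded desired trajectory, and a local growth condition on the networks. The whole argument rests on
\begin{equation}\label{eq:key}
\dot V+\dot\Phi\le-\lambda V,\qquad \dot\Phi\le0,
\end{equation}
where $V$ is a positive definite quadratic form in the errors, $\Phi\ge0$ measures how far the gains fall short of a threshold, and $\lambda>0$. Since $V+\Phi$ and $\Phi$ are monotone, $V$ stays small and has a limit. Since $V$ is integrable, the limit is zero.

No convergence lemma is quoted and no second derivative of a Lyapunov function is taken. The size of the unknown dynamic terms is never estimated, and boundedness of the inputs is read off at the end. The shorter proof loses nothing. When all agents share one filter gain, it recovers the set of initial conditions of \cite{VXT} (Proposition~\ref{prop:set}). When they do not, the computation in \cite{VXT} needs a repair (Example~\ref{ex:gains}), which our choice of $V$ supplies.

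\subsection{Related Work}

\noindent\textbf{Adaptive high-gain control:}
The model, the controller, the weight $H^{-1}$ in $V$, and the gain threshold all come from \cite{VXT}. Its proof is the only one of this theorem that we know; the preliminary version \cite{VXT0} contains none. Feedback with a gain driven by the squared output goes back to work such as that of Willems and Byrnes \cite{WB,BW}. The device of integrating with respect to the gain, which produces our $\Phi$, is classical in that literature. Squared positive parts of the gap between an unknown constant and a growing gain appear in the estimates of Karafyllis and Krstic \cite{KK}. Adaptive coupling gains for networks are studied in, e.g., \cite{Li,Mei}.

\noindent\textbf{Alternatives to Barbalat's lemma:}
Tao \cite{Tao} deduces convergence from square integrability and a bounded derivative. Karafyllis and Chaillet \cite{KC} show that a one-sided bound on the derivative suffices. Either result could replace Barbalat's lemma in \cite{VXT}, but would again have to be proved or quoted, and its hypothesis checked. Our last step is instead an elementary deterministic form of the almost-monotonicity argument of Robbins and Siegmund \cite{RS}. We claim none of these devices as new. Our contribution is to choose $V$ and $\Phi$ so that \eqref{eq:key} follows in a few lines and gives all the conclusions.

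Section~\ref{sec:PF} sets up the problem, and Section~\ref{sec:main} states the results, which are proved in the appendix. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:PF}

Follower $i\in\mathcal N\coloneqq\{1,\dots,N\}$ has state $x_i=(p_i,v_i)\in\mathbb R^{2n}$ and dynamics
\begin{equation}\label{eq:dyn}
\dot p_i=v_i,\qquad \dot v_i=f_i(x_i,t)+g_i(x_i,t)u_i,
\end{equation}
with unknown $f_i$ and $g_i$ taking values in $\mathbb R^n$ and $\mathbb R^{n\times n}$. The leader obeys $\dot p_0=v_0$, $\dot v_0=u_0(t)$, with $u_0$ bounded. A feasible formation is described by constant offsets $c_i\in\mathbb R^n$: follower $i$ is to track $x_i^{\rm d}\coloneqq(p_0-c_i,v_0)$. Norms are Euclidean, and $s_+\coloneqq\max\{s,0\}$.

\begin{assumption}\label{ass:g}
There are compact sets $\Omega_i\subset\mathbb R^{2n}$ and constants $\underline g,\varepsilon>0$ such that, for all $i\in\mathcal N$ and $t\ge0$,
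\begin{enumerate}
\item[(a)] $z^\top g_i(x_i,t)z\ge\underline g\|z\|^2$ for all $x_i\in\Omega_i$, $z\in\mathbb R^n$;
\item[(b)] $\Omega_i$ contains the ball of radius $\varepsilon$ about $x_i^{\rm d}(t)$.
\end{enumerate}
\end{assumption}

The printed Assumption~1 of \cite{VXT} says only that $g_i$ is positive definite on $\Omega_i$. Its proof uses both (a) and (b): it divides by $\underline g$, and it needs a sublevel set on which $x_i\in\Omega_i$ at all times. We state them because, if either is omitted, the theorem may hold only for sets on which the initial error is zero (Example~\ref{ex:need}).

The followers communicate over an undirected graph $\mathcal G$ with Laplacian $\mathcal L$ and neighbor sets $\mathcal N_i$. Let $b_i=1$ if follower $i$ measures the leader and $b_i=0$ otherwise, and let $\mathcal B\coloneqq\operatorname{diag}\{b_1,\dots,b_N\}$.

\begin{assumption}\label{ass:graph}
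$\mathcal G$ is connected and $\mathcal B\ne0$.
\end{assumption}

The symmetric matrix $H\coloneqq(\mathcal L+\mathcal B)\otimes I_n$ is then positive definite. Indeed, $z^\top(\mathcal L+\mathcal B)z$ is the sum of $(z_i-z_j)^2$ over the edges and of $b_iz_i^2$ over the nodes, and so vanishes only at $z=0$.

With $c_{ij}\coloneqq c_i-c_j$ and filter gains $k_{i,1}>0$, the local errors are
\begin{align*}
e_{i,1}&\coloneqq\sum_{j\in\mathcal N_i}(p_i-p_j+c_{ij})+b_i(p_i-p_0+c_i),\\
e_{i,2}&\coloneqq\dot e_{i,1}+k_{i,1}e_{i,1}.
\end{align*}
Dropping the agent index denotes stacking, block-diagonally in the case of $g$. A bar denotes $N$ stacked copies. Put $e\coloneqq(e_1,e_2)$ and $K\coloneqq\operatorname{diag}\{k_{1,1},\dots,k_{N,1}\}\otimes I_n$. Then $e_1=H(p-\bar p_0+c)$, and hence
\begin{subequations}\label{eq:err}
\begin{align}
e_2&=\dot e_1+Ke_1,\label{eq:err1}\\
\dot e_2&=H(f+gu-\bar u_0)+K\dot e_1.\label{eq:err2}
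\end{align}
\end{subequations}
The error determines the state $x=x(e,t)$ through
\begin{equation}\label{eq:x}
p=\bar p_0-c+H^{-1}e_1,\quad v=\bar v_0+H^{-1}(e_2-Ke_1).
\end{equation}
In particular, $e\to0$ means that the formation is achieved.

As in \cite{VXT}, the usual existence theory is taken for granted. Closed-loop solutions exist locally and are locally absolutely continuous, and a bounded solution on a finite interval can be continued. This holds, for instance, if the data are continuous in the state, measurable in time, and bounded on bounded sets. Relations involving derivatives are meant almost everywhere.

\section{Main Results}\label{sec:main}

We first recall what is required of the networks, and then state the controller and the theorem.

\subsection{Neural-network condition}

Agent $i$ has a trained network whose output $u_{i,nn}(x)$ is a continuous function of its own and its neighbors' states. The training enters the analysis only through the following condition, which is Assumption~3 of \cite{VXT}.

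\begin{assumption}\label{ass:nn}
There are $r,\kappa>0$ such that, for $\|e\|\le r$, $t\ge0$, and $x=x(e,t)$,
\begin{equation}\label{eq:nn}
e_2^\top\big(f(x,t)+g(x,t)u_{nn}(x)-\bar u_0(t)\big)\le\kappa\|e_2\|^2.
\end{equation}
\end{assumption}

\subsection{Distributed Control Policy}

The policy of \cite{VXT} is
\begin{subequations}\label{eq:ctrl}
\begin{align}
u_i&=u_{i,nn}(x)-(k_{i,2}+\hat d_i)e_{i,2},\label{eq:u}\\
\dot{\hat d}_i&=\mu_i\|e_{i,2}\|^2,\label{eq:d}
\end{align}
\end{subequations}
where $k_{i,2}$, $\mu_i$, and $\hat d_i(0)$ are positive. For the analysis only, let $a\coloneqq\|H^{-1}K\|$, $d^*\coloneqq(a+\kappa)/\underline g$, and
\begin{align*}
V(e)&\coloneqq a\,e_1^\top Ke_1+e_2^\top H^{-1}e_2,\\
\Phi(\hat d)&\coloneqq\underline g\sum_{i\in\mathcal N}\frac{(d^*-\hat d_i)_+^2}{\mu_i}.
\end{align*}
Call $\rho>0$ \emph{admissible} if $V(e)<\rho$ implies that $\|e\|\le r$ and $x_i(e,t)\in\Omega_i$ for all $i\in\mathcal N$, $t\ge0$. Since $V$ is positive definite, \eqref{eq:x} and Assumption~\ref{ass:g}(b) show that every small $\rho>0$ is admissible.

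\begin{remark}
A gain can do harm only while it is below $d^*$. By \eqref{eq:d}, any error incurred during that time raises the gain, so the total harm is finite. The function $\Phi$ is the part of that total which remains.
\end{remark}

The next theorem is Theorem~1 of \cite{VXT}, with the set of initial conditions made explicit.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:g}--\ref{ass:nn} hold, and let $\rho$ be admissible. Every solution of \eqref{eq:dyn}, \eqref{eq:ctrl} for which $(e(0),\hat d(0))$ lies in the nonempty open set
\[
\bar\Omega\coloneqq\big\{(e,\hat d)\in\mathbb R^{2Nn}\times(0,\infty)^N: V(e)+\Phi(\hat d)<\rho\big\}
\]
continues to all $t\ge0$ and satisfies $\lim_{t\to\infty}(e_{i,1},e_{i,2})=0$ for all $i\in\mathcal N$. The closed-loop signals $x$, $e$, $\hat d$, $\dot{\hat d}$, and $u$ are bounded.
\end{theorem}

Every error with $V(e)<\rho$ is covered if either the initial gains or the rates $\mu_i$ are large enough. If $\hat d_i(0)\ge d^*$ for all $i$, then $\Phi\equiv0$, and \eqref{eq:key} reduces to $\dot V\le-\lambda V$, so the convergence is exponential. If Assumption~\ref{ass:g}(a) and \eqref{eq:nn} hold on the whole state space and the leader's state is bounded, the same proof works with $\rho=\infty$ and the result is global.

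It remains to compare $\bar\Omega$ with the set in \cite{VXT}; this is not needed for Theorem~\ref{th:main}. Up to the factor $2\underline g$, the Lyapunov function used there is
\begin{align*}
W&\coloneqq V'(e)+\underline g\sum_{i\in\mathcal N}\frac{(d^*-\hat d_i)^2}{\mu_i},\\
V'(e)&\coloneqq e_1^\top K^2H^{-1}e_1+e_2^\top H^{-1}e_2.
\end{align*}
The initial conditions are taken from a set $\{W\le W_0\}$ on which $\|e\|\le r$ and $x_i(e,t)\in\Omega_i$ for all $i$ and $t$. That analysis is valid for a common filter gain, and in this case our proof covers the same set.

\begin{proposition}\label{prop:set}
Let Assumptions \ref{ass:g}--\ref{ass:nn} hold, and let $K=kI$. Then Theorem~\ref{th:main} also holds with $V'$ in place of $V$, in the definitions of both admissibility and $\bar\Omega$. In particular, its conclusions hold for every continuously differentiable solution that starts, with positive gains, in a set $\{W\le W_0\}$ as above with $W_0>0$.
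\end{proposition}

\section{Examples}\label{sec:ex}

The first example explains why we changed the quadratic form, and the second why we spelled out Assumption~\ref{ass:g}.

\begin{example}\label{ex:gains}
In \cite{VXT}, the term $e_1^\top K^2H^{-1}e_1$ is differentiated as if $K^2H^{-1}$ were symmetric. On a connected graph this is so only when all $k_{i,1}$ are equal. Otherwise the term need not even be nonnegative. For $N=2$, $n=1$, $\mathcal B=\operatorname{diag}\{1,0\}$, and $K=\operatorname{diag}\{3,1\}$,
\[
H=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad
K^2H^{-1}=\begin{bmatrix}9&9\\1&2\end{bmatrix},
\]
and the term equals $-3$ at $e_1=(1,-2)$. Theorem~\ref{th:main} shows that the conclusion of \cite{VXT} is nevertheless correct.
\end{example}

\begin{example}\label{ex:need}
Let $N=n=b_1=1$, and let $f_1$, $u_{nn}$, $c_1$, and the leader's state be zero. Assumptions \ref{ass:graph} and \ref{ass:nn} hold, and
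\[
\ddot e_1=-g_1\,(k_{1,2}+\hat d_1)(\dot e_1+k_{1,1}e_1).
\]
Take either $g_1=\exp(-t)$ with $\Omega_1$ the unit disk, or $g_1=(\|x_1\|-1)_+$ with $\Omega_1=\{2\le\|x_1\|\le3\}$. In both cases $g_1>0$ on $\Omega_1$. The first violates only part (a) of Assumption~\ref{ass:g}, and the second only part (b).

Suppose that $\hat d_1$ is bounded and $e\to0$. In either case, $|\ddot e_1|\le C\exp(-t)(|e_1|+|\dot e_1|)$ for some constant $C$. Let $m(t)\coloneqq\sup_{s\ge t}(|e_1(s)|+|\dot e_1(s)|)$. Integrating twice from infinity gives $m(t)\le2C\exp(-t)m(t)$, so $m(t)=0$ for large $t$. Uniqueness for linear equations then forces $e\equiv0$.
\end{example}

\section{Conclusion and Future Work}\label{sec:concl}

Under Assumptions \ref{ass:g}--\ref{ass:nn}, local convergence of the controller of \cite{VXT} follows from one dissipation inequality and the monotonicity of the gains. The proof uses the symmetry of $H$ and the absence of an additive error term in \eqref{eq:nn}. Directed graphs, and networks that satisfy \eqref{eq:nn} only approximately, would require further arguments.

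\appendix

\begin{proof}[Proof of Theorem \ref{th:main}]
The set $\bar\Omega$ is open and contains $e=0$, $\hat d=(d^*,\dots,d^*)$. Given a maximal solution starting in $\bar\Omega$, let $[0,T)$ be the largest interval on which it exists and $V<\rho$. There, Assumption~\ref{ass:g}(a) and \eqref{eq:nn} apply, and $\hat d_i>0$ by \eqref{eq:d}.

Squaring \eqref{eq:err1}, and using $\|H^{-1}K\|=a$, we have
\begin{equation}\label{eq:sq}
\begin{aligned}
2a\,e_1^\top K\dot e_1&=a\big(\|e_2\|^2-\|\dot e_1\|^2-\|Ke_1\|^2\big),\\
2e_2^\top H^{-1}K\dot e_1&\le a\big(\|e_2\|^2+\|\dot e_1\|^2\big).
\end{aligned}
\end{equation}
By \eqref{eq:err2}, $\dot V$ is the sum of the two left-hand sides and $2e_2^\top(f+gu-\bar u_0)$. Hence \eqref{eq:u}, \eqref{eq:nn}, and Assumption~\ref{ass:g}(a) give
\begin{align*}
\dot V&\le-a\|Ke_1\|^2+2\underline g\sum_{i\in\mathcal N}(d^*-k_{i,2}-\hat d_i)\|e_{i,2}\|^2\\
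&\le-\lambda V+2\underline g\sum_{i\in\mathcal N}(d^*-\hat d_i)_+\|e_{i,2}\|^2,
\end{align*}
where $\lambda\coloneqq\min_i\min\{k_{i,1},\,2\underline g\,k_{i,2}\lambda_{\min}(H)\}$. By \eqref{eq:d}, the last term equals $-\dot\Phi$. This is \eqref{eq:key}.

Thus $V\le V+\Phi\le\rho_0$ on $[0,T)$, where $\rho_0<\rho$ is the initial value of $V+\Phi$. So $V$ stays away from $\rho$, while $e$, $x$, and $\dot{\hat d}$ are bounded. Therefore $T=\infty$.

Both $V+\Phi$ and $\Phi$ are nonnegative and nonincreasing, so their difference $V$ has a limit. By \eqref{eq:key}, $\lambda\int_0^\infty V\,dt\le\rho_0$. The limit is therefore zero, that is, $e\to0$. The same integral bounds $\hat d$, because $0\le\dot{\hat d}_i\le\mu_i\|H\|V$. Then $u$ is bounded by \eqref{eq:u} and the continuity of $u_{nn}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:set}]
Let $|z|^2\coloneqq z^\top H^{-1}z$, and replace \eqref{eq:sq} by
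\begin{align*}
2k^2e_1^\top H^{-1}\dot e_1&=k\big(|e_2|^2-|\dot e_1|^2-|ke_1|^2\big),\\
2k\,e_2^\top H^{-1}\dot e_1&\le k\big(|e_2|^2+|\dot e_1|^2\big).
\end{align*}
Since $k|e_2|^2\le a\|e_2\|^2$, we obtain \eqref{eq:key} for $V'$ with the same $\lambda$, and the rest of the proof is unchanged.

Setting all $\hat d_i=d^*$ shows that $V'(e)\le W_0$ implies $\|e\|\le r$ and $x_i(e,t)\in\Omega_i$. So $\rho=W_0$ is admissible, and \eqref{eq:key} holds whenever $V'\le W_0$. As $V'+\Phi\le W$, only initial points with $V'+\Phi=W_0$ remain to be treated. If $e(0)\ne0$, then \eqref{eq:key} at $t=0$ shows that the solution enters $\bar\Omega$ at once. If $e(0)=0$, then either $e\equiv0$ and there is nothing to prove, or \eqref{eq:key} takes $V'+\Phi$ below $W_0$ as soon as $e$ leaves zero. The preceding proof then applies from a time at which the solution is in $\bar\Omega$.
\end{proof}

\end{document}
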